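\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\restate}[2]{\medskip\noindent\textbf{Theorem~\ref{#1}.} \emph{#2}\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Universal Gaussian Rate-Distortion-Perception\\ Representations by Norm Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Qian, Chen \& Khisti \cite{zhang} showed that, for a scalar Gaussian source under squared error and squared Wasserstein-2 losses, one representation meets every pair of distortion and perception constraints that can be met at its rate. Their proof, like the later ones we know, begins by determining the optimal tradeoff. We give a short proof of the full theorem in which no optimization problem is solved. Given any competing reconstruction, the decoder rescales the Gaussian representation to have the same $L^2$ norm. The distortion is no worse by Shannon's entropy bound, and the perception loss is no worse by the triangle inequality in $L^2$. The closed form of the rate-distortion-perception function then follows as a consequence. The same decoders also give the asymptotic coding theorem for this source without the strong functional representation lemma.
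\end{abstract}

\section{Introduction}

A lossy reconstruction can be judged by its distance from the source sample, or by the distance between its distribution and that of the source. Blau \& Michaeli \cite{blau} call these criteria distortion and perception, and show that they compete at a fixed rate. One might therefore expect each compromise between them to need its own encoder. The main theorem of Zhang et al.\ \cite[Theorem~3]{zhang} says that this is not so for a scalar Gaussian source: any jointly Gaussian representation is \emph{universal} at its rate.

The theorem compares two families of reconstructions and makes no mention of the shape of the tradeoff curve. Does its proof need that curve? We show that it does not. The norm of a reconstruction and its rate give lower bounds on its two losses, and the multiple of a Gaussian representation with that norm attains both bounds at once. Every competitor can thus be matched, and there is no need to find out which competitor is best.

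Section~\ref{sec:main} states the results. The whole proof of universality is in Appendix~\ref{app:universal}. It takes from information theory only data processing, the fact that conditioning reduces entropy, and the Gaussian maximum entropy bound, and from optimal transport only the definition of $W_2$. Appendices~\ref{app:formula} and~\ref{app:coding} deduce the closed form and the coding theorem. Neither is needed for the main proof.

\section{Related Works}

In \cite{zhang}, universality rests on the closed form of the Gaussian rate-distortion-perception function. To obtain it, the authors replace an arbitrary reconstruction by a jointly Gaussian one, using a comparison of Wasserstein distances and a lemma on minimum mean squared errors. They then solve the Gaussian problem by examining which constraints are active. Finally they invert the solution to parametrize the boundary at a fixed rate, and check a scaling decoder along that boundary. We keep their scaling decoder and dispense with the Gaussian replacement, the optimization and the inversion.

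Two later derivations arise as special cases of results on limited common randomness. The shortest we know is that of Qu et al.\ \cite[Section~III and Theorem~2]{qu}. It first applies the theorem of Freirich et al.\ \cite{freirich} on optimal decoding in Wasserstein space, which turns the problem into an optimization over conditional means. It solves that problem with two entropy estimates and a monotonicity argument, and observes that the optimizer does not depend on the perception constraint. Xie et al.\ \cite{xie} bound the distortion for each output law by a decomposition into conditional means, use Gelbrich's bound \cite{gelbrich} on $W_2$, and then optimize. Our proof needs neither these decompositions nor the optimization that follows them. The recent survey \cite{survey} likewise presents universality as a consequence of the closed form.

The two inequalities we use are not new. The first is the converse for the Gaussian rate-distortion function \cite[Chapter~10]{cover} applied to a rescaled reconstruction; it appears in essentially this form in \cite[(76)]{qu}, and a centered version follows from \cite[(12)]{xie}. The second is the reverse triangle inequality, which Zou et al.\ \cite[Proposition~2]{zou} apply to the conditional mean of a spherical source before invoking \cite{freirich}. Our contribution is to apply both to the competitor itself and match its norm, after which nothing remains to be computed.

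On the operational side, \cite{zhang} follows Theis \& Wagner \cite{theiswagner} in using the strong functional representation lemma \cite{li}. We use instead the classical spherical cap argument of Shannon \cite{shannon} and Sakrison \cite{sakrison}. Shared rotations and cap codes have been used under perception constraints in \cite{theisagustsson,zou}.

\section{Rate-Distortion-Perception Representations}\label{sec:main}

Let $X\sim\N(\mu_X,\sigma_X^2)$ with $\sigma_X>0$. Logarithms are to base 2, and rates lie in $[0,\infty]$. The quantity $W_2^2(p,q)$ is the infimum of $\E[(U-V)^2]$ over all couplings of $U\sim p$ and $V\sim q$. For $0\le D<\infty$ and $0\le P\le\infty$, a reconstruction $Y$ \emph{meets} $(D,P)$ if
\[
\E[(X-Y)^2]\le D\qquad\text{and}\qquad W_2^2(p_X,p_Y)\le P.
\]

\begin{definition}[\cite{blau,zhang}]
The information rate-distortion-perception function $R(D,P)$ is the infimum of $I(X;Y)$ over all $Y$ meeting $(D,P)$. We write $\Omega(R)=\{(D,P):R(D,P)\le R\}$.
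\end{definition}

\subsection{Universal Representations}

A representation is a random variable or vector $Z$ jointly distributed with $X$. We say that $Y$ is \emph{decoded from} $Z$ if $X\leftrightarrow Z\leftrightarrow Y$ is a Markov chain. In particular, decoders may be randomized.

\begin{definition}[\cite{zhang}]
The region $\Omega(p_{Z|X})$ consists of the pairs $(D,P)$ met by some $Y$ decoded from $Z$. For a non-empty set $\Theta$ of pairs, the universal rate and the rate penalty are
\[
R(\Theta)=\inf\{I(X;Z):\Theta\subseteq\Omega(p_{Z|X})\},\qquad
A(\Theta)=R(\Theta)-\sup_{(D,P)\in\Theta}R(D,P).
\]
If the supremum is infinite, we read $A(\Theta)=0$ as $R(\Theta)=\infty$.
\end{definition}

\begin{theorem}[{\cite[Theorem 3]{zhang}}]\label{thm:universal}
Every non-empty $\Theta$ has $A(\Theta)=0$. Every $Z$ that is jointly Gaussian with $X$ and has $I(X;Z)=\sup_{(D,P)\in\Theta}R(D,P)$ satisfies
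\[
\Theta\subseteq\Omega(p_{Z|X})=\Omega(I(X;Z)).
\]
\end{theorem}

The proof has a simple picture. Standardize $X$ and regard random variables as vectors in $L^2$. A rate constraint keeps a reconstruction at least a certain angle away from $X$, and a perception constraint keeps its length close to $1$. The Gaussian representation supplies a ray at exactly the smallest permitted angle, and on this ray $W_2$ is exactly the difference in length. Rotating a competitor onto the ray therefore increases neither loss.

\subsection{Closed Form}

Once all competitors have been moved to one ray, evaluating $R(D,P)$ is an exercise in one real variable.

\begin{theorem}[{\cite[Theorem 1]{zhang}}]\label{thm:formula}
Put $a=\sigma_X-\sqrt P$ and $b=\sqrt{|\sigma_X^2-D|}$. Then
\begin{equation}\label{eq:formula}
R(D,P)=
\begin{cases}
\dfrac12\log\dfrac{\sigma_X^2a^2}{\sigma_X^2a^2-\frac14(\sigma_X^2+a^2-D)^2}, & a>b,\\[3ex]
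\max\Big\{\dfrac12\log\dfrac{\sigma_X^2}{D},\,0\Big\}, & a\le b,
\end{cases}
\end{equation}
and a reconstruction jointly Gaussian with $X$ attains the infimum.
\end{theorem}

\subsection{Block Coding}

A block encoder maps $n$ independent copies $X^n$ of $X$ to a binary word. It shares with the decoders a seed independent of $X^n$, and its code is uniquely decodable for each value of the seed. It \emph{serves} $\Theta$ if, for each $(D,P)\in\Theta$, some decoder has an output $Y^n$ with
\[
\frac1n\sum_{i=1}^n\E[(X_i-Y_i)^2]\le D,\qquad
W_2^2\Big(p_X,\frac1n\sum_{i=1}^np_{Y_i}\Big)\le P.
\]
Let $R^{(\infty)}(\Theta)$ be the infimum of those $R$ such that, for all large $n$, some encoder of expected length at most $nR$ serves $\Theta$. The next statement is the operational form of universality, which in \cite{zhang} comes from combining Theorems 3 and 5 of that paper.

\begin{theorem}\label{thm:coding}
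Every non-empty $\Theta$ has $R^{(\infty)}(\Theta)=\sup_{(D,P)\in\Theta}R(D,P)$.
\end{theorem}

Our encoder sends the index of the shared Gaussian codeword closest in angle to $X^n$, and each decoder multiplies that codeword by a constant. The code has fixed length and its outputs are exactly i.i.d.\ Gaussian.

\section{Discussion}

\textbf{Other perception measures.} The proof of Theorem~\ref{thm:universal} uses one property of the perception loss. For standard $X$, among all laws with second moment $s^2$, the loss is smallest at $\N(0,s^2)$, and this smallest value is a continuous $[0,\infty]$-valued function of $s\geq0$. The divergence $\mathrm{KL}(p_Y\|p_X)$, also considered in \cite{zhang}, has this property, since for $\E[Y^2]=s^2>0$
\[
\mathrm{KL}(p_Y\|p_X)=\mathrm{KL}\big(p_Y\|\N(0,s^2)\big)+\mathrm{KL}\big(\N(0,s^2)\|p_X\big).
\]
The same proof therefore gives universality for this loss.

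\medskip\noindent
\textbf{Limitations.} We treat the scalar Gaussian source, and do not reprove the one-shot and approximate universality bounds of \cite{zhang} for general sources. Some restriction on the source is necessary, since exact universality can fail for Gaussian vectors with unequal variances \cite[Section~IV-B]{qu}.

\section{Conclusion}

A Gaussian representation has the largest correlation with the source that its rate allows, and after scaling it has the law of the source. These two facts let it match any competitor in both losses, which proves universality before the tradeoff is known.

\appendix
\section{Theoretical Results}

Applying $x\mapsto(x-\mu_X)/\sigma_X$ to the source and the reconstruction preserves mutual information and divides both losses by $\sigma_X^2$. We may therefore take $X\sim\N(0,1)$. Write
\[
\norm{Y}=\sqrt{\E[Y^2]},\qquad \rho(R)=\sqrt{1-2^{-2R}}.
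\]
The function $\rho$ is continuous and increasing from $[0,\infty]$ onto $[0,1]$.

\subsection{Universal Representations}\label{app:universal}

\restate{thm:universal}{Every non-empty $\Theta$ has $A(\Theta)=0$. Every $Z$ that is jointly Gaussian with $X$ and has $I(X;Z)=\sup_{(D,P)\in\Theta}R(D,P)$ satisfies $\Theta\subseteq\Omega(p_{Z|X})=\Omega(I(X;Z))$.}

We start with the two bounds on an arbitrary competitor.

\begin{lemma}\label{lem:bounds}
If $\norm{Y}=s<\infty$, then
\begin{equation}\label{eq:lower}
\norm{X-Y}^2\ge1-2s\,\rho(I(X;Y))+s^2,\qquad W_2(p_X,p_Y)\ge|1-s|.
\end{equation}
\end{lemma}

\begin{proof}
The second bound is the triangle inequality in $L^2$, applied to each coupling. For the first we may assume $s>0$, and must show that $r=\E[XY]/s$ is at most $\rho(I(X;Y))$. If $I(X;Y)=\infty$, this is Cauchy--Schwarz. Otherwise, since $V=X-rY/s$ has $\norm{V}^2=1-r^2$,
\[
I(X;Y)=h(X)-h(V|Y)\ge h(X)-h(V)\ge-\tfrac12\log(1-r^2).\qedhere
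\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Let $R=\sup_{(D,P)\in\Theta}R(D,P)$, so that $\Theta\subseteq\Omega(R)$. Let $Z$ be jointly Gaussian with $X$ and have $I(X;Z)=R$. One such $Z$ is $\rho(R)X+2^{-R}N$, with $N$ an independent standard Gaussian.

The residual $X-\E[X|Z]$ is Gaussian and independent of $Z$, so its variance is $2^{-2R}$ and $\E[X|Z]\sim\N(0,\rho(R)^2)$. Put $G=\E[X|Z]/\rho(R)$; if $R=0$, let the decoder draw an independent standard Gaussian $G$ instead. Then $G$ is decoded from $Z$, has the law of $X$, and has $\E[XG]=\rho(R)$. Hence, for every $s\ge0$,
\begin{equation}\label{eq:upper}
\norm{X-sG}^2=1-2s\,\rho(R)+s^2,\qquad W_2(p_X,p_{sG})\le\norm{G-sG}=|1-s|.
\end{equation}

Given $(D,P)\in\Omega(R)$, choose $Y_k$ meeting $(D,P)$ with $I(X;Y_k)\to R(D,P)\le R$. As $\norm{Y_k}\le1+\sqrt D$, we may pass to a subsequence along which $\norm{Y_k}$ converges to some $s$. In the limit, \eqref{eq:lower} gives
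\begin{equation}\label{eq:criterion}
1-2s\,\rho(R)+s^2\le D,\qquad|1-s|\le\sqrt P.
\end{equation}
By \eqref{eq:upper}, $sG$ meets $(D,P)$. Thus $\Omega(R)\subseteq\Omega(p_{Z|X})$, and so $R(\Theta)\le R$.

Conversely, data processing gives $\Omega(p_{Z'|X})\subseteq\Omega(I(X;Z'))$ for every representation $Z'$. This yields both $\Omega(p_{Z|X})\subseteq\Omega(R)$ and $R(\Theta)\ge R$.
\end{proof}

\subsection{Closed Form}\label{app:formula}

\restate{thm:formula}{The function $R(D,P)$ is given by \eqref{eq:formula}, and a reconstruction jointly Gaussian with $X$ attains the infimum.}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
The derivations of \eqref{eq:upper} and \eqref{eq:criterion} apply to any $R\in[0,\infty]$. They show that $R(D,P)\le R$ exactly when \eqref{eq:criterion} has a solution $s\ge0$, and that for $R=R(D,P)$ the infimum is attained by $sG$. So $R(D,P)=-\frac12\log(1-r^2)$, where $r$ is the least value of $\rho=\rho(R)$ for which \eqref{eq:criterion} is solvable. In our normalization, $a=1-\sqrt P$ and $b=\sqrt{|1-D|}$.

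Suppose $a\le b$. If $D\le1$, then $1-2s\rho+s^2\ge1-\rho^2$ forces $\rho\ge b$, and $\rho=s=b$ is a solution. Hence $1-r^2=D$. If $D>1$, then $\rho=0$ and $s=\max\{a,0\}$ is a solution, so $r=0$.

Suppose $a>b$. The least $s$ allowed by the second inequality in \eqref{eq:criterion} is $a>0$, and the first inequality reads
\[
\rho\ge\psi(s):=\frac12\Big(s+\frac{1-D}{s}\Big).
\]
Since $|1-D|<a^2$, the function $\psi$ increases on $[a,\infty)$ and $0<\psi(a)<a\le1$. Hence $r=\psi(a)$. Undoing the normalization gives \eqref{eq:formula}.
\end{proof}

\subsection{Block Coding}\label{app:coding}

\restate{thm:coding}{Every non-empty $\Theta$ has $R^{(\infty)}(\Theta)=\sup_{(D,P)\in\Theta}R(D,P)$.}

\begin{proof}[Proof of Theorem~\ref{thm:coding}]
Let $R$ denote the supremum, and let $|\cdot|$ be the Euclidean norm.

(a) \emph{Achievability.} We may assume $R<\infty$. Fix a finite $R'>R$, and let the seed consist of $M=\lceil2^{nR'}\rceil$ independent vectors $G_j\sim\N(0,I_n)$. Using $\lceil\log M\rceil$ bits, the encoder sends the index $K$ that maximizes
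\[
C_j=\frac{\langle X^n,G_j\rangle}{|X^n|\,|G_j|}.
\]
The index $K$ depends only on the directions of the $M+1$ vectors, and their lengths are i.i.d.\ and independent of these directions. The direction of $G_K$ is uniform by rotation invariance. Therefore $G_K\sim\N(0,I_n)$ and
\[
r_n:=\frac1n\E\langle X^n,G_K\rangle=\frac{(\E|X^n|)^2}{n}\,\E[C_K]=(1-o(1))\,\E[C_K].
\]
For $n\ge3$, the $C_j$ are independent with density $c_n(1-t^2)^{(n-3)/2}$ on $[-1,1]$. Here $c_n\ge\frac12$, because the second factor is at most $1$. Fix $\rho(R)<u<v<\rho(R')$. Then
\[
\Pr(C_K<u)=\big(1-\Pr(C_1\ge u)\big)^M\le\exp\Big(-M\,\frac{v-u}{2}\,(1-v^2)^{n/2}\Big)\longrightarrow0,
\]
since $1-v^2>2^{-2R'}$. As $C_K\ge-1$, it follows that $r_n\ge\rho(R)$ for all $n$ beyond a threshold depending only on $R$ and $R'$.

Given $(D,P)\in\Theta$, take $s\ge0$ satisfying \eqref{eq:criterion} and output $sG_K$. Its average distortion is $1-2sr_n+s^2\le D$. Its coordinates are i.i.d.\ $\N(0,s^2)$, so its perception loss is at most $(1-s)^2\le P$. Letting $R'$ decrease to $R$ gives $R^{(\infty)}(\Theta)\le R$.

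(b) \emph{Converse.} This is the usual argument, as in \cite{blau,zhang}. Suppose an encoder with seed $U$ and codeword $J$ serves $\Theta$, and let $Y^n$ be the output for a pair $(D,P)\in\Theta$. Let $T$ be an independent uniform index in $\{1,\dots,n\}$. Then $X_T\sim p_X$ is independent of $T$, and $Y_T$ meets $(D,P)$ as a reconstruction of $X_T$. The expected length of $J$ is at least
\[
H(J|U)\ge I(X^n;J,U)\ge I(X^n;Y^n)\ge\sum_{i=1}^nI(X_i;Y_i)=n\,I(X_T;Y_T,T)\ge n\,R(D,P).
\]
Taking the supremum over $\Theta$ gives $R^{(\infty)}(\Theta)\ge R$.
\end{proof}

\end{document}
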